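# Two Fixed Contraction Mappings Suffice for Kolmogorov's Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Katsuura and Sprecher obtained the graph of a Kolmogorov inner function, valid for every number $n$ of variables, from contraction mappings that are chosen anew at each step. We show that two fixed polynomial contractions are enough. They generate an explicit increasing function $\psi$ such that, for every $n\ge2$, every number $a$ normal in base 2, and almost all weights $\lambda_p$, each continuous function on the unit cube has the form $\sum_{q=0}^{2n}\Phi_q[\sum_{p=1}^n\lambda_p\psi(x_p+qa)]$ with continuous $\Phi_q$. If the shifts $qa$ are replaced by independent random shifts, one quadratic and one affine contraction almost surely suffice. Increasing functions generated by finitely many coordinatewise increasing affine contractions fail for almost all weights when $n$ is large.*

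**Keywords**—Superpositions, Kolmogorov, Iterated function system, Singular function, Normal number.

## 1. INTRODUCTION

We write $\mathcal E=[0,1]$, $\|\cdot\|$ for the supremum norm, $|B|$ for the Lebesgue measure of a set $B$, and $\{t\}$ for the fractional part of $t$. A number $a$ is *normal* if the sequence $2^ia$ is equidistributed modulo 1. The binary Champernowne number $0.1\,10\,11\,100\ldots$ is an example.

Sprecher (1965) put the theorem of Kolmogorov (1957) into a form that uses translates of a single inner function. We consider representations of this kind:

$$f(\mathbf x)=\sum_{q=0}^{2n}\Phi_q(\xi_q(\mathbf x)),\qquad \xi_q(\mathbf x)=\sum_{p=1}^n\lambda_p\psi(x_p+a_q),\qquad \mathbf x\in\mathcal E^n. \tag{1}$$

Sprecher (1993) showed that $\psi$ can be independent of $n$, with $a_q=qe_n$ for suitable constants $e_n$. Katsuura and Sprecher (1994) then produced the graph of such a function by composing contraction mappings. Their $k$th step uses $k$ new affine mappings, whose ratios are determined by a minimization over the preceding grid. The nowhere differentiable function of Katsuura (1991), which suggested their method, comes instead from repeating one finite family of mappings.

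Can an inner function for all $n$ also be generated by one finite family? We show that it can. Fix $0<c\le2^{-10^7}$ and consider

$$g_0(x,y)=(rx,\;cy^m),\qquad g_1(x,y)=\big(r+(1-r)x,\;c+(1-c)y\big), \tag{2}$$

where $(r,m)$ is $(1/2,25)$ or $(3/4,2)$. These are contractions of $\mathcal E^2$. Their attractor is the graph of an increasing homeomorphism $\psi$ of $\mathcal E$, which we extend to $\mathbb R$ by $\psi(t+1)=\psi(t)+1$.

**THEOREM 1.** *Let $(r,m)=(1/2,25)$, so that*

$$\psi\Big(\frac x2\Big)=c\,\psi(x)^{25},\qquad \psi\Big(\frac{1+x}2\Big)=c+(1-c)\psi(x),\qquad x\in\mathcal E.$$

*Let $a$ be any normal number and put $a_q=qa$. For every $n\ge2$ and almost every $\lambda\in\mathbb R^n$, each continuous $f:\mathcal E^n\to\mathbb R$ has a representation (1) with continuous $\Phi_q$ and $\|\Phi_q\|\le2\|f\|$.*

**THEOREM 2.** *Let $(r,m)=(3/4,2)$. The same conclusion holds for almost every sequence $a_0,a_1,\ldots$ of independent shifts uniformly distributed in $\mathcal E$.*

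By Fubini's theorem, one sequence of weights $0<\lambda_p<2^{-p}$ can serve for all $n$. The number $2n+1$ cannot be reduced for any fixed continuous functions $\xi_q$ (Sternfeld, 1985). We do not exhibit particular weights, and the constants, which have not been optimized, are unsuitable for numerical work.

The following complement explains the nonlinear term in (2). It does not exclude exceptional weights.

**PROPOSITION.** *Let $(\alpha_i)$ and $(\beta_i)$ be positive probability vectors of the same finite length, at least two. Let $\psi$, extended as above, have as its graph the attractor of the mappings*

$$(x,y)\mapsto\Big(\sum_{j<i}\alpha_j+\alpha_ix,\ \sum_{j<i}\beta_j+\beta_iy\Big).$$

*If $n>\sum\alpha_i\log\beta_i\big/\sum\alpha_i\log\alpha_i$, then for almost every $\lambda\in\mathbb R^n$ no finite list of shifts, of any length, allows every continuous $f$ to be written as $\sum_q\Phi_q\circ\xi_q$ with continuous $\Phi_q$.*

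The earlier continuous inner functions known to us come from a category argument (Kahane, 1975) or from a refinement whose parameters change with the level (Köppen, 2002; Braun & Griebel, 2009; Actor & Knepley, 2017). Schmidt-Hieber (2021) uses a fixed rule on digits, but his inner function is discontinuous and depends on $n$.

In Kolmogorov's proof each coordinate falls into a gap for at most one shift. We replace this count by fractional charges, whose total is at most about 1 after averaging over many scales. Section 2 describes $\psi$, Section 3 introduces the charges and selects the weights, and Section 4 constructs the $\Phi_q$. The estimates on the shifts and the Proposition are proved in Section 5.

## 2. THE TWO CONTRACTIONS AND THE FUNCTION ψ

Write $g_i(x,y)=(S_i(x),F_i(y))$. All four component functions are strictly increasing, with derivatives at most $1-c$ on $\mathcal E$.

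Following de Rham (1957), associate with each continuous nondecreasing $u:\mathcal E\to\mathcal E$ fixing 0 and 1 the function $\tilde u$ given by $\tilde u\circ S_i=F_i\circ u$, $i=0,1$. It belongs to the same class because $F_0(1)=F_1(0)$. This operation is a contraction, and $\psi$ is its fixed point. The graph of $\psi$ is invariant under $K\mapsto g_0(K)\cup g_1(K)$, so it is the limit of the iterates of any nonempty compact $K\subset\mathcal E^2$ (Hutchinson, 1981).

For a binary word $w=w_1\ldots w_l$, put $S_w=S_{w_1}\circ\cdots\circ S_{w_l}$ and define $F_w$ likewise. We call $J_w=S_w([0,1))$ and its integer translates the *cylinders* with word $w$. Let $\mu$ be the measure with $\mu([s,t))=\psi(t)-\psi(s)$. Then

$$\mu(J_w)=F_w(1)-F_w(0)>0,$$

so $\psi$ is strictly increasing.

For $k\ge1$, the *cells of rank $k$* are the maximal cylinders of length at most $2^{-k}$. They partition $\mathbb R$ and have lengths greater than $2^{-k-2}$. When $r=1/2$ they are the dyadic intervals. Let $I_k(t)$ be the cell containing $t$, and set

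$$C_k(t)=-\log_2\mu(I_k(t)).$$

This is positive, nondecreasing in $k$, and of period 1 in $t$. Put $\Gamma=7.5\cdot10^6$, so that $mc\le2^{-\Gamma}$.

**LEMMA 1.** *(a) If the word of $I_k(t)$ contains $z$ occurrences, possibly overlapping, of $L$ consecutive zeros, then $C_k(t)\ge\Gamma m^{L-1}z$.*

*(b) If $w'$ is $w$ followed by $l$ ones, then $\mu(J_{w'})\ge(1-c)^l\mu(J_w)$.*

*Proof.* By the chain rule, the derivative of $F_w$ is a product with one factor, at most 1, for each letter. At a letter beginning $L$ consecutive zeros, $F_0'$ is evaluated at a point no larger than the $(L-1)$st iterate of 1 under $F_0$. That iterate is $c^{(m^{L-1}-1)/(m-1)}$, so the factor is at most

$$mc^{m^{L-1}}\le(mc)^{m^{L-1}}.$$

Integration gives (a). For (b), note that $F_w$ is convex and that $\mu(J_{w'})$ is its increment over $[1-(1-c)^l,1]$. ∎

From now on fix $n\ge2$, let $q$ range over $0,\ldots,2n$, and put

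$$\eta=\frac1{12n+2},\qquad \chi_q(k,x)=\frac{C_k(x+a_q)}k\quad(x\in\mathcal E).$$

Let $q^*=q^*(k,x)$ be the first index minimizing $\chi_q(k,x)$. Constants below may depend on $n$, $\psi$ and the shifts, but not on $k$ or $x$. Everything we need about the shifts is in the next lemma, which is proved in Section 5.

**LEMMA 2.** *Under the hypotheses of Theorem 1, and for almost every sequence of shifts in Theorem 2, there are a constant $A$, a finite set $V\subset[0,1]$, and functions $s_k:\mathcal E\to V$ with the following properties for all large $k$.*

*(a) For every $x$, we have $\chi_q(k,x)>2$ when $q\ne q^*$, and*

$$\sum_{q\ne q^*}\frac1{\chi_q(k,x)}\le\frac{s_k(x)}2+\eta.$$

*(b) For each $q$ and $s\in V$, the union of the cells $I_k(x+a_q)$ with $q^*(k,x)=q$ and $s_k(x)=s$ has $\mu$-measure at most $A2^{-sk}$.*

Thus, if several translates of $\psi$ have sizable increments near $x$, the value of the translate with the largest increment is confined to a small set. These two effects will cancel in Lemma 3.

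## 3. THE SELECTION OF THE WEIGHTS

Let $k$ be large enough for Lemma 2. Call $q$ *steep* at $(k,x)$ if $\chi_q(k,x)\le2$. Only $q^*$ can be steep. Let $N_q(k,x)$ be the number of integers $1\le i\le k$ with $C_i(x+a_q)\le2k$, and define the *charge*

$$d_q(k,x)=\begin{cases}1-s_k(x)/2&\text{if $q$ is steep},\\[2pt] N_q(k,x)/(2k)&\text{otherwise}.\end{cases}$$

For fixed $k$ it takes $O(k)$ values, all in $[0,1]$. For a large integer $T$, put

$$H_T=\sum_{k=T}^{T^2}\frac1k,\qquad \theta_k=\frac1{kH_T}\quad(T\le k\le T^2).$$

**LEMMA 3.** *(a) For each $q$ and $v$, the set $\{\psi(x+a_q):x\in\mathcal E,\ d_q(k,x)=v\}$ can be covered by at most $(16+2A)4^{vk}$ intervals of length $4^{-k}$.*

*(b) For all large $T$ and every $x\in\mathcal E$,*

$$\sum_{k=T}^{T^2}\theta_k\sum_{q=0}^{2n}d_q(k,x)\le1+2\eta. \tag{3}$$

*Proof.* (a) If $q$ is not steep, then $N_q=2vk<k$, and the cell of rank $N_q+1$ containing $x+a_q$ has $\mu$-measure less than $4^{-k}$. The points $x+a_q$ lie within two consecutive periods, which contain at most $16\cdot4^{vk}$ cells of this rank.

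If $q$ is steep, then $q=q^*$ and $s_k(x)=2(1-v)$. The cell $I=I_k(x+a_q)$ has $\mu(I)\ge4^{-k}$, so its image can be covered by at most $2\cdot4^k\mu(I)$ intervals of length $4^{-k}$. By Lemma 2(b), all these cells together need at most $2A4^{vk}$ intervals.

(b) We suppress $x$. An integer $i$ is counted by $N_q(k)$ exactly when

$$k\ge M_i:=i\max\{1,\chi_q(i)/2\}.$$

Interchange the summations over $k$ and $i$ in $\sum_{k=T}^{T^2}N_q(k)/(2k^2)$. The indices $i<T$ contribute at most $1/2$ in total. An index $T\le i\le T^2$ contributes at most

$$\sum_{k\ge M_i}\frac1{2k^2}\le\frac1{2M_i}+\frac1{2i^2}.$$

Hence

$$\sum_{k=T}^{T^2}\frac1k\cdot\frac{N_q(k)}{2k}\le1+\sum_{k=T}^{T^2}\frac1k\min\Big\{\frac12,\frac1{\chi_q(k)}\Big\}. \tag{4}$$

A steep index has $N_q(k)/(2k)=1/2$. There is at most one such index, and $s_k\le1$. Therefore, whether or not there is one,

$$\sum_qd_q(k)\le\frac{1-s_k}2+\sum_q\frac{N_q(k)}{2k}. \tag{5}$$

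Lemma 2(a) gives

$$\sum_q\min\Big\{\frac12,\frac1{\chi_q(k)}\Big\}\le\frac{1+s_k}2+\eta. \tag{6}$$

Sum (5) with the factors $1/k$, and apply (4) and then (6). The terms $s_k$ cancel, leaving

$$\sum_{k=T}^{T^2}\frac1k\sum_qd_q(k)\le(1+\eta)H_T+2n+1.$$

Since $H_T\to\infty$, inequality (3) follows. ∎

For $\mathbf x\in\mathcal E^n$, put $D_q(k,\mathbf x)=\sum_{p=1}^nd_q(k,x_p)$. The next lemma uses the covering argument familiar from embedding theorems for almost every linear map (Sauer, Yorke, & Casdagli, 1991).

**LEMMA 4.** *Almost every $\lambda\in\mathbb R^n$ has the following property. For every $\delta>0$ there is $k_0$ such that, for $k\ge k_0$, all $q$, and all $\mathbf x,\mathbf y\in\mathcal E^n$ with $\max_p|x_p-y_p|\ge\delta$,*

$$|\xi_q(\mathbf x)-\xi_q(\mathbf y)|\le4^{-k}\quad\Longrightarrow\quad D_q(k,\mathbf x)+D_q(k,\mathbf y)\ge1-\eta. \tag{7}$$

*Proof.* By countability it suffices to fix $\delta$ and consider $\lambda\in[-R,R]^n$. Fix $k$ and $q$, and prescribe the $2n$ charges $d_q(k,x_p)$, $d_q(k,y_p)$, with sum less than $1-\eta$. There are $O(k^{2n})$ prescriptions. For each of them, Lemma 3(a) covers the corresponding points

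$$\big((\psi(x_p+a_q))_p,\ (\psi(y_p+a_q))_p\big)\in\mathbb R^{2n}$$

by $O(4^{(1-\eta)k})$ cubes of side $4^{-k}$.

In each cube containing the image of a pair with $\max_p|x_p-y_p|\ge\delta$, select one such pair and put $z_p=\psi(x_p+a_q)-\psi(y_p+a_q)$. Then

$$\max_p|z_p|\ge\min_t[\psi(t+\delta)-\psi(t)]>0.$$

If any pair with image in this cube satisfies the left side of (7), then $|\lambda\cdot z|\le(2nR+1)4^{-k}$. This confines $\lambda$ to a set of measure $O(4^{-k})$.

Thus (7) fails at rank $k$ only on a set of weights of measure $O(k^{2n}4^{-\eta k})$. The Borel–Cantelli lemma completes the proof. ∎

## 4. CONSTRUCTION OF THE OUTER FUNCTIONS

We now deduce both theorems from Lemmas 3 and 4. Fix $\lambda$ as in Lemma 4, and let $\|f\|=1$. The sets

$$P_+=\{f\ge1/3\},\qquad P_-=\{f\le-1/3\}$$

are compact and disjoint. Choose $T$ so large that (3) holds, and that (7) holds for all $k\ge T$, $\mathbf x\in P_+$ and $\mathbf y\in P_-$. Define

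$$\varphi_{q,k}(t)=\max\Big\{-1,\ \sup_{\mathbf x\in P_+}\big[1-\eta-2D_q(k,\mathbf x)-2\cdot4^k|t-\xi_q(\mathbf x)|\big]\Big\},$$

where an empty supremum is $-\infty$. This is a Lipschitz function with values in $[-1,1]$, and

$$\varphi_{q,k}(\xi_q(\mathbf x))\ge1-\eta-2D_q(k,\mathbf x)\qquad(\mathbf x\in P_+). \tag{8}$$

It also satisfies

$$\varphi_{q,k}(\xi_q(\mathbf y))\le-1+\eta+2D_q(k,\mathbf y)\qquad(\mathbf y\in P_-). \tag{9}$$

Indeed, a point $\mathbf x$ with $|\xi_q(\mathbf x)-\xi_q(\mathbf y)|>4^{-k}$ contributes at most $-1$ to the supremum. For every other $\mathbf x$, (7) bounds the contribution by the right side of (9).

Put

$$\varphi_q=\sum_{k=T}^{T^2}\theta_k\varphi_{q,k},\qquad h=\sum_{q=0}^{2n}\varphi_q\circ\xi_q.$$

Then $\|h\|\le2n+1$. Using (8), and applying (3) to each coordinate, we find on $P_+$ that

$$h\ge(2n+1)(1-\eta)-2n(1+2\eta)=1-(6n+1)\eta=\tfrac12.$$

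In the same way, (9) gives $h\le-1/2$ on $P_-$.

Let $\kappa=1/(6n+3)$, so that $\|\kappa h\|\le1/3$. On $P_+\cup P_-$ we have $|f-\kappa h|\le1-\kappa/2$, and elsewhere $|f-\kappa h|\le2/3$. By scaling, every continuous $f$ therefore admits continuous functions $u_q$ with

$$\|u_q\|\le\kappa\|f\|,\qquad\Big\|f-\sum_qu_q\circ\xi_q\Big\|\le(1-\kappa/2)\|f\|.$$

As in Kolmogorov (1957), apply this to the successive remainders and add the resulting functions. The series converge uniformly to continuous functions $\Phi_q$ satisfying (1), and

$$\|\Phi_q\|\le\kappa\sum_{j\ge0}(1-\kappa/2)^j\|f\|=2\|f\|.\qquad∎$$

## 5. THE REMAINING PROOFS

We use the following form of Chernoff's inequality. Suppose that each of $H$ events has conditional probability at least $p$, given the outcomes of the preceding ones. If $Y$ counts those that occur and $Hp\ge M$, then

$$\Pr(Y\le M/2)\le e^{-M/8}\le2^{-M/8}. \tag{10}$$

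***Proof of Lemma 2 for Theorem 1.*** Put $G=\Gamma/250=3\cdot10^4$ and $X_L=G\,10^L$. Fix $\ell\ge1$ with $2n/X_\ell\le\eta$.

Let $Z_L(t)$ count the integers $0\le i\le k-L$ with $\{2^it\}<2^{-L}$. This is the number of occurrences of $L$ consecutive zeros among the first $k$ binary digits of $\{t\}$. Lemma 1(a) reads

$$C_k(t)\ge10G\,25^LZ_L(t). \tag{11}$$

By Weyl's criterion, $2^ija$ is equidistributed modulo 1 for each integer $j\ne0$. We apply this only finitely many times, so the following three statements hold for all large $k$, uniformly in $x$ and in $1\le L\le\ell$.

*(i) At most one index has $\chi_q\le X_0$.*

Let $q\ne q'$. For $(1/2+o(1))k$ indices $i\le k-2$ we have $\{2^i(q-q')a\}\in[1/4,3/4]$. For such an $i$, the numbers $\{2^i(x+qa)\}$ and $\{2^i(x+q'a)\}$ cannot both lie in $[3/4,1)$. Hence $x+qa$ or $x+q'a$ has a zero digit in position $i+1$ or $i+2$.

Each digit is counted at most twice, so one of these two numbers has $Z_1\ge k/9$. By (11), its value of $\chi$ exceeds $G$.

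*(ii) Fewer than $16\cdot4^L$ indices have $\chi_q\le X_L$.*

We use a second-moment argument of the kind used for dilations of finite sets by Alon and Peres (1992). Let $Q$ be any set of $K=16\cdot4^L$ indices. Let $u$ be the 1-periodic tent function of height 1 with base $[0,2^{-L}]$. Its mean is $2^{-L-1}$. Its centered translate has nonnegative Fourier coefficients, so $\sum_j|\hat u(j)|=1$. For all $y$ and $t$,

$$\sum_{q\in Q}u(y+qt)\ge K2^{-L-1}-W(t),\qquad W(t)=\sum_{j\ne0}|\hat u(j)|\,\Big|\sum_{q\in Q}e^{2\pi\mathrm i jqt}\Big|.$$

The function $W$ is continuous, and $\int_0^1W\le\sqrt K$ by the Cauchy–Schwarz inequality. Substituting $y=2^ix$, $t=2^ia$ and summing over $i$ gives

$$\sum_{q\in Q}Z_L(x+qa)\ge\big(K2^{-L-1}-\sqrt K-o(1)\big)k=\big(K2^{-L-2}-o(1)\big)k.$$

Some $q\in Q$ therefore has $Z_L(x+qa)\ge2^{-L}k/5$. By (11), $\chi_q\ge2G(25/2)^L>X_L$.

*(iii) For $0<|j|\le2n$, the cells of rank $k$ in $[0,1)$ that contain a point $t$ with $C_k(t+ja)\le X_Lk$ have total $\mu$-measure at most $2^{-\sigma_Lk}$, where $\sigma_L=(2/5)^L/40$.*

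Consider the indices $0\le i\le k-L-1$ with $\{2^ija\}\in[2^{-L-1},2^{-L})$. There are at least $2^{-L-2}k$ of them. In positions $i+1,\ldots,i+L+1$, the number $\{ja\}$ has $L$ zeros followed by a one. This pattern cannot overlap itself, so these blocks of positions are disjoint.

Let $Y(t)$ count the blocks in which $t$ has only ones. It is constant on cells of rank $k$. For a block counted by $Y(t)$ we have $\{2^it\}\ge1-2^{-L-1}$, and hence $\{2^i(t+ja)\}<2^{-L}$. Thus $Y(t)\le Z_L(t+ja)$, and (11) shows that

$$Y\le(2/5)^Lk/10$$

on the cells in question.

By Lemma 1(b), each block consists of ones with conditional $\mu$-probability at least $(4/5)^{L+1}$, given all earlier digits. Inequality (10) with $M=(2/5)^Lk/5$ proves (iii).

We now define $s_k$. Let $L$ be the least integer in $[1,\ell]$ for which some $q\ne q^*$ has $\chi_q\le X_L$, and put $s_k(x)=\sigma_L$. If there is no such integer, put $s_k(x)=0$; assertion (a) is then immediate.

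By (i), every $q\ne q^*$ has $\chi_q>X_0>2$. When $L$ exists, (ii) gives

$$\sum_{q\ne q^*}\frac1{\chi_q}\le\sum_{l=L}^{\ell}\frac{16\cdot4^l}{X_{l-1}}+\frac{2n}{X_\ell}\le\frac{800}{3G}\Big(\frac25\Big)^L+\eta\le\frac{\sigma_L}2+\eta.$$

This proves (a). For $s=\sigma_L$, assertion (b) follows from (iii) with $A=4n$, since there are $2n$ choices of $j=q'-q$ and at most two periods to consider. For $s=0$ it is trivial. ∎

***Proof of Lemma 2 for Theorem 2.*** Let $B_k(X)$ be the set of $t\in\mathbb R/\mathbb Z$ with $C_k(t)\le Xk$. We first show that, for each fixed $X\ge5$ and all large $k$,

$$|B_k(X)|\le2^{-4k/X}. \tag{12}$$

The word of a cell of rank $k$ has between $k/2$ and $3k$ letters.

If $X\le\Gamma/1000$, Lemma 1(a) shows that each cell in $B_k(X)$ has at most $k/1000$ zeros in its word. There are at most $3k(3000e)^{k/1000}\le2^{k/5}$ such words. Hence $|B_k(X)|\le2^{-4k/5}$, which gives (12).

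If $X>\Gamma/1000$, take the least $L\ge1$ with $X\le\Gamma(3/2)^L/(12L)$. By minimality when $L\ge2$, and by $X>\Gamma/1000$ when $L=1$,

$$X\ge\frac{\Gamma(3/2)^L}{1500L}\ge96L(4/3)^L.$$

The last inequality uses $L^2(8/9)^L<40$.

Under Lebesgue measure the letters are independent, and each is zero with probability $3/4$. The first $\lfloor k/2\rfloor$ positions contain at least $k/(3L)$ disjoint blocks of length $L$. Put $M=(3/4)^Lk/(3L)$. On $B_k(X)$, at most $Xk/(\Gamma2^{L-1})\le M/2$ of these blocks consist of zeros. Since $M/8\ge4k/X$, inequality (10) proves (12).

Now put $X_l=5(3/2)^l$, and fix $\ell$ with $2n/X_\ell\le\eta$. Let $B_{k,l}^+$ be the closed $2^{-k}$-neighborhood of $B_k(X_l)$. Its measure is at most $9|B_k(X_l)|$.

A *pattern* is a nonempty set $Q$ of indices together with levels $0\le l(q)\le\ell$ for $q\in Q$. Its *size* is $s=\sum_{q\in Q}3/X_{l(q)}$. There are finitely many patterns. For a fixed pattern and a fixed $t$, independence and (12) give

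$$\Pr\big(t+a_q\in B^+_{k,l(q)}\text{ for all }q\in Q\big)=O(2^{-4sk/3}). \tag{13}$$

Define $\rho_q(k,x)=3/X_l$, where $l$ is the least level in $[0,\ell]$ with $\chi_q\le X_l$. Put $\rho_q=0$ if there is none. For patterns of size $s>1$, sum (13) over the $2^k$ points $t=i2^{-k}$ of the circle. The result is $O(2^{-k/3})$. Almost surely, therefore,

$$\sum_q\rho_q(k,x)\le1\quad\text{for all large $k$ and all $x$.}$$

In particular, two indices cannot both have $\chi_q\le5$.

Set $s_k=\sum_{q\ne q^*}\rho_q$. Its values lie in a fixed finite subset of $[0,1]$. For $q\ne q^*$, either $\chi_q>X_\ell$, or $X_{l-1}<\chi_q\le X_l$ for some $1\le l\le\ell$. In the second case $1/\chi_q<\rho_q/2$. This proves (a).

For (b), fix an index $q_0$ and a pattern of size $s$ with $q_0\notin Q$. Mark a cell of rank $k$ in $[0,1)$ if its left endpoint $t$ satisfies

$$t+a_q-a_{q_0}\in B^+_{k,l(q)}\qquad\text{for all }q\in Q.$$

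The differences $a_q-a_{q_0}$ are independent and uniform modulo 1. As in (13), the expected $\mu$-measure of the marked cells is $O(2^{-4sk/3})$. By Markov's inequality and the Borel–Cantelli lemma, their measure is almost surely at most $2^{-sk}$ for all large $k$.

If $q^*(k,x)=q_0$ and $s_k(x)=s>0$, the indices $q\ne q_0$ with $\rho_q>0$ form a pattern of size $s$. The cell $I_k(x+a_{q_0})$, reduced modulo 1, is marked for that pattern. Summing over patterns and two periods proves (b); the case $s=0$ is again trivial. Finally, we discard the exceptional null set of shifts for each $n$. ∎

***Proof of the Proposition.*** We use the energy method for projections (Marstrand, 1954; Kaufman, 1968). Define cylinders and $\mu$ as in Section 2, and choose $\gamma$ strictly between the ratio in the statement and $n$.

Let $K_l$ consist of the points $t\in[-l,l)$ such that every cylinder $J$ containing $t$ has $\mu(J)\ge|J|^\gamma/l$. By the strong law of large numbers, these sets increase to a set of full measure in $\mathbb R$.

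For small $\varepsilon$, the maximal cylinders with $\mu(J)\le\varepsilon$ have $\mu(J)>\varepsilon\min\beta_i$. An interval of length $\varepsilon$ therefore meets boundedly many of their images. Those cylinders that meet $K_l$ have length at most $(l\varepsilon)^{1/\gamma}$.

Write $\Psi(\mathbf x)=(\psi(x_p))_p$. It follows that the preimage under $\Psi$ of any ball of radius $\varepsilon$ meets $K_l^n$ in measure $O(\varepsilon^{n/\gamma})$. Since $n/\gamma>1$, the function $|\Psi(\mathbf x)-\Psi(\mathbf y)|^{-1}$ is integrable on $K_l^n\times K_l^n$.

Let $h$ be bounded, real and measurable, and vanish outside some $K_l^n$. Let $\nu_{j,\lambda}$ be the image of $h(\mathbf x)e^{2\pi\mathrm i jx_1}d\mathbf x$ under $\lambda\cdot\Psi$. For a standard Gaussian vector $\lambda$,

$$\mathbb E\int_{\mathbb R}\Big|\int e^{\mathrm i\tau t}d\nu_{j,\lambda}(t)\Big|^2d\tau=\sqrt{2\pi}\iint\frac{h(\mathbf x)h(\mathbf y)e^{2\pi\mathrm i j(x_1-y_1)}}{|\Psi(\mathbf x)-\Psi(\mathbf y)|}\,d\mathbf x\,d\mathbf y.$$

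This tends to zero as $j\to\infty$, by the Riemann–Lebesgue lemma.

Take a countable family of such $h$ that is dense in $L^1(\mathbb R^n)$. Choose a sequence of integers $j\to\infty$ along which these expectations are summable for each member of the family. For almost every $\lambda$, Plancherel's theorem shows that the measures $\nu_{j,\lambda}$ have densities tending to zero in $L^2$ along this sequence. Their supports are bounded independently of $j$, so their total variations also tend to zero. Since the total variation is at most $\int|h|$, the last conclusion extends to every $h\in L^1$.

Apply this to the indicators of the translates of $\mathcal E^n$. Whatever the shift $a_q$, the image under $\xi_q$ of the measure $e^{2\pi\mathrm i jx_1}d\mathbf x$ on $\mathcal E^n$ has total variation $\varepsilon_{q,j}\to0$.

If finitely many shifts represented every continuous $f$, the open mapping theorem would give representations with $\|\Phi_q\|\le A'\|f\|$ for a constant $A'$. Taking $f=\cos2\pi jx_1$ would yield

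$$\frac12=\Big|\int_{\mathcal E^n}f(\mathbf x)e^{2\pi\mathrm i jx_1}d\mathbf x\Big|\le A'\sum_q\varepsilon_{q,j}\to0,$$

a contradiction. ∎

## REFERENCES

Actor, J., & Knepley, M. G. (2017). An algorithm for computing Lipschitz inner functions in Kolmogorov's superposition theorem. arXiv:1712.08286.

Alon, N., & Peres, Y. (1992). Uniform dilations. *Geometric and Functional Analysis*, **2**, 1–28.

Braun, J., & Griebel, M. (2009). On a constructive proof of Kolmogorov's superposition theorem. *Constructive Approximation*, **30**, 653–675.

de Rham, G. (1957). Sur quelques courbes définies par des équations fonctionnelles. *Rendiconti del Seminario Matematico, Torino*, **16**, 101–113.

Hutchinson, J. E. (1981). Fractals and self similarity. *Indiana University Mathematics Journal*, **30**, 713–747.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory*, **13**, 229–234.

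Katsuura, H. (1991). Continuous nowhere-differentiable functions—an application of contraction mappings. *American Mathematical Monthly*, **98**, 411–416.

Katsuura, H., & Sprecher, D. A. (1994). Computational aspects of Kolmogorov's superposition theorem. *Neural Networks*, **7**, 455–461.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, **15**, 153–155.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, **114**, 953–956.

Köppen, M. (2002). On the training of a Kolmogorov network. *Lecture Notes in Computer Science*, **2415**, 474–479.

Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society* (3), **4**, 257–302.

Sauer, T., Yorke, J. A., & Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, **65**, 579–616.

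Schmidt-Hieber, J. (2021). The Kolmogorov–Arnold representation theorem revisited. *Neural Networks*, **137**, 119–126.

Sprecher, D. A. (1965). On the structure of continuous functions of several variables. *Transactions of the American Mathematical Society*, **115**, 340–355.

Sprecher, D. A. (1993). A universal mapping for Kolmogorov's superposition theorem. *Neural Networks*, **6**, 1089–1093.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics*, **50**, 13–53.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal E$ | the interval $[0,1]$ |
| $\mu$ | measure given by the increments of $\psi$ |
| $I_k(t)$ | cell of rank $k$ containing $t$ |
| $C_k(t)$ | $-\log_2\mu(I_k(t))$ |
| $\chi_q$, $q^*$ | $C_k(x+a_q)/k$, and the first index minimizing it |
| $d_q$, $D_q$ | charge of a coordinate, and of a point |
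| $\Gamma$, $\eta$ | $7.5\cdot10^6$, and $1/(12n+2)$ |
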